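\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,times}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bmx}{\bm{x}}
\newcommand{\bmy}{\bm{y}}
\newcommand{\mystep}[2]{\par\medskip\noindent\textbf{Step #1:} #2\par\smallskip}

\title{Deep Network with Approximation Error Being Reciprocal of Width to Power of Depth: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof of the approximation theorem of Shen, Yang, and Zhang for Floor-ReLU networks is given. It rests on one observation: a single ReLU layer, representing the broken line through the points $(j,c^j)$, multiplies any number in $[1,c]$ exactly by a variable integer power of $c$. Floor-ReLU networks can therefore raise a constant to an integer power, using one layer for each digit of the exponent, and two more Floor neurons then read any entry of a table. The argument also gives a stronger theorem. For all $N,L\in\N^+$, width $\max\{d,\,N+3\}$ and depth $dL+3$ suffice to approximate a continuous function $f$ on $[0,1]^d$ uniformly within $\omega_f(\sqrt d\,N^{-L})$, where $\omega_f$ is the modulus of continuity. The original theorem uses width $\max\{d,\,5N+13\}$ and depth $64dL+3$ for the error $\omega_f(\sqrt d\,N^{-\sqrt L})+2\omega_f(\sqrt d)N^{-\sqrt L}$.
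\end{abstract}

\section{Introduction}
\label{sec:intro}

How accurately a network of given width and depth can approximate a function depends strongly on its activation functions. \citet{SYZa} introduced Floor-ReLU networks, the fully connected feed-forward networks in which every hidden neuron applies either $\lfloor t\rfloor$ or $\sigma(t)=\max\{0,t\}$ to an affine function of the preceding layer, and the output is an affine function of the last hidden layer. They proved that these networks approximate H\"older functions with an error that decays root-exponentially in the depth. Their proof builds a bit-extraction network and assembles many copies of it, one for each binary digit of the output.

This paper gives a more direct construction. For a continuous function $f$ on $[0,1]^d$ and $r\ge0$, write
\[
\omega_f(r):=\sup\big\{|f(\bmx)-f(\bmy)|:\ \bmx,\bmy\in[0,1]^d,\ \|\bmx-\bmy\|_2\le r\big\}.
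\]

\begin{theorem}
\label{thm:main}
Let $N,L\in\N^+$ and let $f$ be continuous on $[0,1]^d$. Some Floor-ReLU network with width $\max\{d,\,N+3\}$ and depth $dL+3$ implements a function $\phi$ satisfying
\[
|\phi(\bmx)-f(\bmx)|\le\omega_f(\sqrt d\,N^{-L}),\quad\text{for any }\bmx\in[0,1]^d.
\]
\end{theorem}

Width and depth are understood as upper bounds, as in \citet{SYZa}. Since $N^{-L}\le N^{-\sqrt L}$ and $\omega_f$ is nonnegative and nondecreasing, their main theorem follows at once.

\begin{corollary}[Theorem 1.1 of \citealp{SYZa}]
\label{cor:SYZ}
Let $N,L\in\N^+$ and let $f$ be continuous on $[0,1]^d$. Some Floor-ReLU network with width $\max\{d,\,5N+13\}$ and depth $64dL+3$ implements a function $\phi$ satisfying
\[
|\phi(\bmx)-f(\bmx)|\le\omega_f(\sqrt d\,N^{-\sqrt L})+2\omega_f(\sqrt d)N^{-\sqrt L},\quad\text{for any }\bmx\in[0,1]^d.
\]
\end{corollary}

If $f$ is H\"older continuous of order $\alpha\in(0,1]$ with constant $\lambda$, the error in Theorem~\ref{thm:main} is at most $\lambda d^{\alpha/2}N^{-\alpha L}$. The convergence is thus exponential in the depth, with no square root.

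Section~\ref{sec:dis} compares the argument with earlier work. Section~\ref{sec:approx} reduces Theorem~\ref{thm:main} to Proposition~\ref{prop:table}, which is proved in Section~\ref{sec:table}, and Section~\ref{sec:conclusion} concludes. The proof uses no result from the literature.

\section{Discussion}
\label{sec:dis}

We explain what has been removed from the original proof, what the theorem does not claim, and where the ingredients come from.

\subsection{Comparison with the original proof}

Both proofs divide the cube into cells and look up one value for each cell. In \citet{SYZa}, a four-layer network first selects one of $N$ blocks of a binary string (their Lemma~4.1). An induction, costing seven layers per step, turns this into a network that returns one bit (Lemma~4.2 and Proposition~3.2). Next, $NL$ such networks are arranged in an array, with extra channels carrying the index and the partial sums. This gives width $\max\{d,\,2N^2+5N\}$ and depth $7dL^2+3$ (Theorem~3.1). A change of the parameters $N$ and $L$ finishes the proof and produces the square root.

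Here no block is ever selected. The table is stored in the base-$B$ digits of one constant, which is not used until the last hidden layer. The layers before it only compute $B^m$, where $m$ is the index of the cell, and they do so by repeating a single one-layer step. Since $B$ is unrestricted, one digit holds a whole function value. Hence the array of copies and the change of parameters are not needed, and neither are the clipping of the input and the second error term.

\subsection{Scope of the result}

Theorem~\ref{thm:main}, like Corollary~\ref{cor:SYZ}, bounds the number of neurons and layers. It does not bound the size or precision of the weights. One of our weights has as many digits as there are cells, and exact arithmetic is assumed, as in the original construction. We make no claim about training or numerical stability.

\subsection{Discussion on the literature}

\textbf{Indexing and storage.} The reduction to a table indexed by cells follows \citet{SYZa}. The particular index map we use, which needs no clipping at the boundary, appears in \citet{Yarotsky}. Storing data in the digits of a weight is the bit-extraction idea of \citet{BMM}.

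\textbf{Exponential activations.} \citet{SYZb} read a table by multiplying stored constants by an exponential of the index, with $2^t$ available as an activation function. The work closest to our read-out is \citet[Section~4]{CWW}. They store all quantized values in one base-$B$ number and recover a digit from one exponential and two floors, as we do in \eqref{eq:digit}. Their activation function also has an exponential branch, so neither construction is a Floor-ReLU network.

\textbf{Computing the exponential.} Processing an exponent digit by digit is classical \citep[Section~4.6.3]{Knuth}. The broken line through the points $(j,2^j)$ is also well known, as a fast approximation of $2^t$ \citep{Mitchell,Schraudolph}. Our contribution is to use such a broken line as an \emph{exact} multiplier, with its base changing from layer to layer (Lemmas~\ref{lem:mult} and~\ref{lem:exp}). This makes the exponential activation unnecessary. We are not aware of an earlier proof of Corollary~\ref{cor:SYZ} along these lines.

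\section{Approximation of continuous functions}
\label{sec:approx}

We fix our conventions and then deduce Theorem~\ref{thm:main} from a statement about finite tables.

\subsection{Notations}

\begin{itemize}
\item $\N^+=\{1,2,\dots\}$, and $\lceil t\rceil$ is the least integer that is at least $t$.
\item A network has width $W$ and depth $D$ if it has at most $D$ hidden layers, each with at most $W$ neurons. There are no skip connections.
\item When networks are composed, adjacent affine maps merge. Thus depths add, and the width is the largest of the widths.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:main}}

The first hidden layer finds the index of the cell containing $\bmx$. On each cell, $f$ is close to an integer multiple of the target error. The remaining layers return that integer, by the following proposition.

\begin{proposition}
\label{prop:table}
Let $n,T\in\N^+$ with $n\ge2$, and let $a_0,\dots,a_{n^T-1}$ be nonnegative integers. Some Floor-ReLU network with width $n+2$ and depth $T+2$ maps $m$ to $a_m$ for $m=0,\dots,n^T-1$.
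\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $n=N+1$, $K=n^L-1\ge N^L$, and $\varepsilon=\omega_f(\sqrt d/K)$. If $\varepsilon=0$, then $f$ is constant, because any segment in the cube splits into $K$ pieces of length at most $\sqrt d/K$. So assume $\varepsilon>0$. A constant can be absorbed into the output bias, so assume also $f\ge0$.

\mystep{1}{Index the cells.}
For $\bmx\in[0,1]^d$, define
\[
\phi_1(\bmx):=\sum_{j=1}^d\lfloor Kx_j\rfloor\,(K+1)^{j-1}\in\{0,\dots,n^{dL}-1\}.
\]
The base-$(K+1)$ digits of $\phi_1(\bmx)$ are the numbers $\lfloor Kx_j\rfloor\in\{0,\dots,K\}$. Hence, for $m=0,\dots,n^{dL}-1$, the cell $Q_m:=\{\bmx\in[0,1]^d:\phi_1(\bmx)=m\}$ is nonempty and has diameter at most $\sqrt d/K$.

\mystep{2}{Choose one integer for each cell.}
Let $v_m:=\inf_{Q_m}f$ and $a_m:=\lceil v_m/\varepsilon\rceil\ge0$. The interval $[v_m,v_m+\varepsilon]$ contains both $f(Q_m)$ and $\varepsilon a_m$. Therefore
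\[
|\varepsilon a_m-f(\bmx)|\le\varepsilon\le\omega_f(\sqrt d\,N^{-L}),\quad\text{for any }\bmx\in Q_m.
\]

\mystep{3}{Assemble the network.}
Proposition~\ref{prop:table} with $T=dL$ gives a network $\phi_2$ with width $N+3$ and depth $dL+2$ such that $\phi_2(m)=a_m$. The map $\phi_1$ takes one layer of $d$ Floor neurons. Thus $\phi:=\varepsilon\,(\phi_2\circ\phi_1)$ has the required width, depth, and error.
\end{proof}

\section{Proof of Proposition~\ref{prop:table}}
\label{sec:table}

The $m$-th digit of a number is reached by multiplying the number by the $m$-th power of the base, so our task is to compute that power. The first lemma supplies the only multiplication that is needed.

\begin{lemma}
\label{lem:mult}
Let $n\in\N^+$ and $c>1$. One hidden layer of $n$ ReLU neurons implements a function $\psi_c:\R^2\to\R$ such that
\[
\psi_c(r,y)=c^ry,\quad\text{for any }r\in\{0,\dots,n-1\}\text{ and }y\in[1,c].
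\]
\end{lemma}

\begin{proof}
Let $g$ be the broken line through the points $(j,c^j)$, $j=0,\dots,n$. On $[0,n]$ we have $g(t)=1+\sum_{j=0}^{n-1}w_j\sigma(t-j)$, where $w_0$ is the first slope and $w_j$, for $j\ge1$, is the change of slope at $j$. For $s\in[0,1]$,
\[
g(r+s)=(1-s)c^r+sc^{r+1}=c^r\big(1+(c-1)s\big).
\]
Hence $\psi_c(r,y):=g\big(r+\frac{y-1}{c-1}\big)$ has the stated property.
\end{proof}

We now apply this lemma once for each base-$n$ digit of the exponent. Starting from the lowest digit keeps the partial product in the permitted interval.

\begin{lemma}
\label{lem:exp}
Let $n,T\in\N^+$ with $n\ge2$, and let $B>1$. Some Floor-ReLU network with width $n+2$ and depth $T+1$ maps $m$ to $B^m$ for $m=0,\dots,n^T-1$.
\end{lemma}

\begin{proof}
For $k\ge0$, put
\[
q_k:=\lfloor m/n^k\rfloor,\qquad y_k:=B^{\,m-n^kq_k},\qquad c_k:=B^{\,n^k}.
\]
Then $q_{k+1}=\lfloor q_k/n\rfloor$, so $r_k:=q_k-nq_{k+1}$ lies in $\{0,\dots,n-1\}$. Moreover, $y_k\in[1,c_k]$ and $y_{k+1}=c_k^{r_k}y_k$. By Lemma~\ref{lem:mult},
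\[
(q_{k+1},\ q_{k+2},\ y_{k+1})
=\Big(\lfloor q_k/n\rfloor,\ \ \lfloor q_{k+1}/n\rfloor,\ \ \psi_{c_k}(q_k-nq_{k+1},\,y_k)\Big).
\]
The right side is computed from $(q_k,q_{k+1},y_k)$ by one hidden layer with two Floor neurons and $n$ ReLU neurons, whose weights do not depend on $m$. A first layer gives $(q_0,q_1,y_0)=(\lfloor m\rfloor,\lfloor m/n\rfloor,1)$. After $T$ further layers we obtain $y_T$, which equals $B^m$ because $q_T=0$.
\end{proof}

It remains to read off a digit.

\begin{proof}[Proof of Proposition~\ref{prop:table}]
Choose an integer $B\ge2$ larger than every $a_i$, and let $A:=\sum_{i=0}^{n^T-1}a_iB^{-i}$. For any integer $\ell$, the terms of $AB^\ell$ with $i\le\ell$ are integers, and the finitely many others have a sum in $[0,1)$. Thus $\lfloor AB^\ell\rfloor=\sum_{i\le\ell}a_iB^{\ell-i}$. Taking $\ell=m$ and $\ell=m-1$ gives
\begin{equation}
\label{eq:digit}
a_m=\lfloor A\cdot B^m\rfloor-B\,\big\lfloor\tfrac AB\cdot B^m\big\rfloor.
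\end{equation}
Since $A$ and $A/B$ are constants, it suffices to append one layer of two Floor neurons to the network of Lemma~\ref{lem:exp}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The approximation theorem for Floor-ReLU networks follows from the exact computation of $m\mapsto B^m$, and this computation is a repetition of one linear interpolation. The resulting network has one layer that locates the cell, $dL+1$ layers that exponentiate its index, and one layer that reads a digit. With width $\max\{d,\,N+3\}$, it achieves the error $\omega_f(\sqrt d\,N^{-L})$, which implies the theorem of \citet{SYZa} for all $d$, $N$, and $L$.

\begin{thebibliography}{9}

\bibitem[Bartlett et~al.(1998)]{BMM}
Bartlett, P.~L., Maiorov, V., and Meir, R. (1998).
Almost linear VC-dimension bounds for piecewise polynomial networks.
\emph{Neural Computation}, 10(8):2159--2173.

\bibitem[Cheng et~al.(2026)]{CWW}
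Cheng, Z., Wang, L.-L., and Wang, Z. (2026).
Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity.
arXiv:2609.35628.

\bibitem[Knuth(1997)]{Knuth}
Knuth, D.~E. (1997).
\emph{The Art of Computer Programming, Volume 2: Seminumerical Algorithms}.
Addison-Wesley, third edition.

\bibitem[Mitchell(1962)]{Mitchell}
Mitchell, J.~N. (1962).
Computer multiplication and division using binary logarithms.
\emph{IRE Transactions on Electronic Computers}, EC-11(4):512--517.

\bibitem[Schraudolph(1999)]{Schraudolph}
Schraudolph, N.~N. (1999).
A fast, compact approximation of the exponential function.
\emph{Neural Computation}, 11(4):853--862.

\bibitem[Shen et~al.(2021a)]{SYZa}
Shen, Z., Yang, H., and Zhang, S. (2021a).
Deep network with approximation error being reciprocal of width to power of square root of depth.
\emph{Neural Computation}, 33(4):1005--1036. arXiv:2006.12231.

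\bibitem[Shen et~al.(2021b)]{SYZb}
Shen, Z., Yang, H., and Zhang, S. (2021b).
Neural network approximation: Three hidden layers are enough.
\emph{Neural Networks}, 141:160--173. arXiv:2010.14075.

\bibitem[Yarotsky(2021)]{Yarotsky}
Yarotsky, D. (2021).
Elementary superexpressive activations.
In \emph{Proceedings of the 38th International Conference on Machine Learning}, PMLR 139. arXiv:2102.10911.

\end{thebibliography}
\end{document}
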